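# A DEPTH DICHOTOMY FOR FIXED-WIDTH TENSOR-TRAIN NETWORKS WITH EQUAL TT-CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known expressivity theorem for Tensor-Train networks with equal TT-cores concerns almost all weights and one competitor, the CP network. We treat all weights and general feed-forward competitors. Fix the width and the number of features, let the features be analytic, and let the input length $d$ be large. We prove that every such network is of exactly one of two kinds.

In the first kind, the score is a ratio of two polynomial-size networks with a single layer of product units. No denominator is needed when the features are the raw inputs. The second kind is universal: linear combinations of copies of the network, with unchanged weights, reproduce in the limit every arithmetic formula of size up to a fixed power of $d$. No polynomial-size network of constant depth with piecewise analytic activations computes a universal network exactly.

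An explicit rank condition on products of transition matrices separates the two kinds. With width at least two and at least two features, almost all networks are universal. The standard example of exponential CP-rank is not.

## 1 INTRODUCTION

A recurrent network applies the same layer $d$ times. It is natural to ask when this depth is needed, and when a few feed-forward layers can do the same work.

In 2016, Cohen, Sharir and Shashua identified a class of shallow networks with the CP-decomposition, so that lower bounds on CP-rank became depth separations (Cohen et al., 2016). In 2018, Khrulkov, Novikov and Oseledets identified multiplicative recurrent networks with the Tensor-Train decomposition and proved that almost all of them have exponential CP-rank (Khrulkov et al., 2018). Our starting point is Anonymous (n.d.), where such a bound is proved for equal TT-cores, that is, for shared weights.

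Complexity theory offers a second approach. Barrington (1989) used commutators to simulate Boolean formulas by products in a fixed finite group, and Barrington & Thérien (1988) related the structure of a finite monoid to the complexity of its products. Ben-Or & Cleve (1992) simulated arithmetic formulas by $3\times3$ matrices. Bringmann et al. (2018) did so in the limit with a particular family of $2\times2$ matrices. Chillara et al. (2017) proved tight bounds for multilinear formulas that multiply unrestricted $2\times 2$ matrices. Limaye et al. (2021) proved superpolynomial bounds for general arithmetic circuits of constant depth.

In 2026, Merrill et al. showed that several linear recurrent architectures solve complete problems for logarithmic-depth classes (Merrill et al., 2026). Separating these classes from constant-depth threshold circuits requires unproved conjectures. Heo et al. (2026) used solvable Lie algebras to describe stacks of state-space layers with commuting generators. None of these works classifies all cores by the depth they require.

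**Relevance.** A generic bound on CP-rank leaves three questions open. Trained or structured weights may lie in the exceptional set. The feature map plays no role in the bound. Khrulkov et al. (2018) point out both of these. Finally, a function that is hard for CP networks may be easy for another shallow architecture. We will see that this happens to the very tensor used in the proofs of Khrulkov et al. (2018) and Anonymous (n.d.).

**Scientific novelty.** For fixed width and a fixed number of analytic features, we classify every network with equal TT-cores as shallow or universal (Theorem 3). The constants do not depend on the weights, so the weights may be chosen separately for each $d$. Universal networks need superpolynomial size at every constant depth (Theorem 4). Hence, if some constant depth suffices at polynomial size, then one layer of products and one division suffice.

The lower bound is superpolynomial, not exponential, and concerns exact computation. For orthogonal transitions that span all matrices, and smooth competitors, it also holds at inverse-polynomial accuracy (Theorem 10). Nonlinearities inside the recurrence are outside our scope.

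## 2 MAIN RESULT

### 2.1 DEFINITION OF THE NETWORKS

Let $\Omega\subset\mathbb R^n$ be a nonempty connected open set. A *feature map* is a real-analytic map $f:\Omega\to\mathbb R^m$. We assume that its components are linearly independent, since dependent ones can be absorbed into the cores.

Let $\mathbf G_{first},\mathbf G_{inner},\mathbf G_{last}$ be real TT-cores of width $r$. Their slices are rows $u_i$, matrices $A_i\in\mathbb R^{r\times r}$ and columns $v_i$, for $1\le i\le m$. Put $A(x)=\sum_i f_i(x)A_i$, and define $u(x)$ and $v(x)$ likewise. For $d\ge3$, the network with equal TT-cores has the score function

$$h(x_1,\dots,x_d)=u(x_1)A(x_2)\cdots A(x_{d-1})v(x_d).\tag{1}$$

A *shallow network* is an expression $\sum_\nu c_\nu\prod_\mu\ell_{\nu\mu}$, where $c_\nu\in\mathbb R$ and each $\ell_{\nu\mu}$ is a real affine function of $f(x_1),\dots,f(x_d)$. Its size is the total number of factors. It has *receptive field* $C$ if each factor involves at most $C$ consecutive inputs. A CP network is the special case in which every product has exactly one linear factor per input.

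A *feed-forward network* is a directed acyclic graph whose sources compute arbitrary analytic functions of a single $x_t$. Every other node computes an affine combination, a product, or an activation of one argument. An activation is any function $\mathbb R\to\mathbb R$ that is analytic on a dense open set. Size counts nodes and edges, and depth is the length of the longest path. ReLU, the exponential, the square root and the reciprocal are allowed, so the model includes convolution, softmax attention and normalization layers.

### 2.2 CANONICAL FORM REMINDER

Write $M_r=\mathbb C^{r\times r}$. For $L\ge1$ put $U=(\mathbb C^m)^{\otimes L}$, and call its elements *letters*. Let $A:U\to M_r$ send the basis tensor $(i_1,\dots,i_L)$ to $A_{i_1}\cdots A_{i_L}$. We identify $z=(x_1,\dots,x_L)\in\Omega^L$ with $f(x_1)\otimes\dots\otimes f(x_L)$. These letters span $U$.

**Theorem 1** (Cirac et al., 2017, Section 2.3, Propositions 2.4, 2.7 and 2.9). *There are an integer $L$, bounded in terms of $r$, and linear maps $N_j:U\to M_{r_j}$ with $\sum_j r_j\le r$, such that:*

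1. *in a suitable basis all $A(a)$, $a\in U$, are block upper triangular, and each diagonal block is a constant multiple of some $N_j$ or is zero;*
2. *the map $\bigoplus_jN_j:U\to\bigoplus_jM_{r_j}$ is onto.*

We call $N_j$ *forgetful* if $N_j(z_1)\cdots N_j(z_r)$ has rank at most one for all $z_1,\dots,z_r\in\Omega^L$, and *retentive* otherwise.

**Remark 1.** For an analytic family of square matrices of order at most $r$, let $\rho_t$ be the largest rank of a product of $t$ members. It is attained almost everywhere. The Frobenius inequality

$$\operatorname{rank}XY+\operatorname{rank}YZ\le\operatorname{rank}Y+\operatorname{rank}XYZ$$

shows that the drops $\rho_t-\rho_{t+1}$ do not increase. They are nonnegative integers with sum at most $r$, so $\rho_t=\rho_r$ for all $t\ge r$.

### 2.3 CONNECTION BETWEEN TENSOR-TRAIN NETWORKS AND ARITHMETIC FORMULAS

Let $y_1,y_2,\dots$ be variables and put $y_0=1$. A *$(b,0)$-tree polynomial* is a real linear combination of at most $b$ of the $y_i$. A *$(b,q+1)$-tree polynomial* is a sum of at most $b$ products of two $(b,q)$-tree polynomials.

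By Brent (1974), a formula of size $s$ has an equivalent of depth $O(\log s)$. It therefore computes a $(2,O(\log s))$-tree polynomial. A Tensor-Train with *different* cores, of order $2^q$ and with width and mode sizes at most $b$, gives a $(b,q)$-tree polynomial by repeated halving.

We recall the hard Tensor-Train of Limaye et al. (2021). Let $k\ge10D$. Choose $\omega_1,\dots,\omega_D\in\{\lfloor k/\sqrt2\rfloor,-k\}$ greedily, so that all partial sums lie in $[-k,k]$. Take $D$ groups of variables, the $i$-th indexed by the bit strings of length $|\omega_i|$.

A monomial with one variable from each group is called *set-multilinear*. It determines two strings, by concatenation over the positive and over the negative $\omega_i$. For a polynomial $p$, arrange the coefficients of these monomials in a matrix $\mathbf M(p)$ indexed by the two strings. Let $\operatorname{relrk}p$ be the rank of $\mathbf M(p)$ divided by the geometric mean of its dimensions.

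Let $g_{k,D}$ be the sum of the set-multilinear monomials in which one string is a prefix of the other. It is a Tensor-Train of width at most $2^k$, whose state stores the unmatched bits. Its matrix contains an identity submatrix of the largest possible order, so

$$\operatorname{relrk}g_{k,D}\ge2^{-k/2}.\tag{2}$$

The next statement combines the set-multilinearization and the rank bound of that paper.

**Theorem 2** (Limaye, Srinivasan, Tavenas; 2021). *For every $\Delta$ there are $c,\mu>0$ such that a set-multilinear $p$ with a complex arithmetic circuit of depth $\Delta$ and size $s$ satisfies*

$$\operatorname{relrk}p\le(2^kD^Ds)^c\,2^{-kD^\mu/c}.$$

### 2.4 THE DICHOTOMY FOR EQUAL TT-CORES

Let $g$ be a $(b,q)$-tree polynomial and $D=2^q$. We say that $h$ *emulates* $g$ if

$$\sum_{\nu=1}^{r^2(D+1)}c_\nu\,h\big(\xi_{\nu1}(\varepsilon y_{i_1}),\dots,\xi_{\nu d}(\varepsilon y_{i_d})\big)=c_0+\varepsilon^Dg(y)+O(\varepsilon^{D+1})\tag{3}$$

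for some real constants $c_\nu$ and real polynomial curves $\xi_{\nu t}$ of degree at most $D$ with $\xi_{\nu t}(0)\in\Omega$. Thus the weights are untouched, and each input carries at most one variable. For polynomial features, interpolation in $\varepsilon$ turns (3) into an exact expression for $g$.

**Theorem 3.** *For all $m,r$ there is a constant $C$ such that every score function (1), with any analytic feature map and any cores, satisfies at least one of the following.*

**(A)** *$Qh=P$ on $\Omega^d$, where $P,Q$ are shallow networks of size at most $d^C$ and receptive field $C$, and $Q>0$ almost everywhere. If the components of $f$ satisfy no homogeneous polynomial relation, as for $f(x)=x$ or $f(x)=(1,x)$, one can take $Q=1$.*

**(B)** *$h$ emulates every $(b,q)$-tree polynomial with $(4b)^{q+1}\le d/C$.*

For large $d$, case (B) covers all formulas of size at most $d^\gamma$, where $\gamma>0$ is an absolute constant.

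**Theorem 4.** *For every $\Delta$ there is $\kappa>0$ with the following property. Suppose that (B) holds and $d\ge d_0(m,r,\Delta)$. Then every feed-forward network of depth $\Delta$ that equals $h$ on a nonempty open set has size at least $d^{(\log d)^\kappa}$. In particular, for large $d$ exactly one of (A) and (B) holds.*

We first fix notation. Implied constants in the proof of Theorem 3 depend only on $m$ and $r$. If $d$ is bounded, expanding $h$ into monomials gives (A), so we assume that $d$ is large.

Let $t=\lfloor(d-2)/L\rfloor$, and group $x_2,\dots,x_{Lt+1}$ into letters $z_1,\dots,z_t$. Extend $A$ and the $N_j$ multiplicatively to the tensor algebra $\mathcal F=\bigoplus_{k\ge0}U^{\otimes k}$. Expand $h$ in the features of the remaining inputs, of which there are at most $L+1$. This writes $h$ as a sum of $O(1)$ terms. Each is a monomial in those features times $T(z_1\cdots z_t)$, where

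$$T(w)=uA(w)v,\qquad w\in U^{\otimes t},$$

for constant vectors $u,v$. We call these functionals the *components* of $h$.

Choose letters $e_j$ with $N_j(e_j)=I$ and $N_i(e_j)=0$ for $i\ne j$. A component $T$ *sees* $N_j$ if $T(Xe_j^rZ)\ne0$ for some homogeneous $X,Z\in\mathcal F$ of total degree $t-r$. We will prove the following criterion:

> If some component sees a retentive block, then (B) holds. Otherwise (A) holds.

Let $\mathcal N$ be the ideal spanned by the homogeneous elements of positive degree on which all $N_j$ vanish. Its image under $A$ is strictly block upper triangular, so $A(\mathcal N^r)=0$. Every homogeneous $w$ of degree $k\ge1$ satisfies

$$w\equiv\sum_je_j^{k-1}a_j\pmod{\mathcal N},\tag{4}$$

where $a_j$ is a letter with $N_j(a_j)=N_j(w)$ and $N_i(a_j)=0$ for $i\ne j$. We take $a_j=0$ when $N_j(w)=0$.

Lemmas 5 and 6 below lead to (A), and Lemmas 7 and 8 lead to (B).

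Call a functional on $U^{\otimes t}$ *elementary* if it is a product over a partition of the positions into intervals, with factors of two types. A factor is either an entry of a forgetful $N_j$ on its interval, or a coordinate functional on an interval of length at most $r$.

**Lemma 5** (few elementary terms). *If $T$ sees no retentive block, then it is a linear combination of $t^{O(1)}$ elementary functionals.*

*Proof.* Let $\mathcal E$ be the ideal generated by the $e_j^r$ with $N_j$ retentive. Let $\mathcal J$ be the ideal spanned by the homogeneous elements of degree greater than $r$ on which all forgetful blocks vanish. By (4), $\mathcal J\subset\mathcal N+\mathcal E$, so $\mathcal J^r\subset\mathcal N^r+\mathcal E$. Hence $T$ vanishes on the degree-$t$ part of $\mathcal J^r$.

Let $\mathcal D_k(t)$ be the space of functionals on $U^{\otimes t}$ that vanish on the degree-$t$ part of $\mathcal J^{k+1}$. Then $T\in\mathcal D_{r-1}(t)$. We claim that

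$$\mathcal D_k(t'+t'')\subset\sum_{a+b=k}\mathcal D_a(t')\otimes\mathcal D_b(t'').\tag{5}$$

Choose bases of $U^{\otimes t'}$ and $U^{\otimes t''}$ adapted to the filtration by powers of $\mathcal J$. A basis vector has level $a$ if it lies in $\mathcal J^a$ but not in $\mathcal J^{a+1}$, and then its dual vector lies in $\mathcal D_a$. A member of the left side of (5) vanishes on products of basis vectors whose levels add up to more than $k$. Expanding it in the dual basis proves (5).

Put $c=\max(m^{Lr},r^2)$. We show by induction on $t$ that $\mathcal D_k(t)$ lies in the span of $c(2c)^{k\lceil\log_2t\rceil}$ elementary functionals. For $t\le r$, coordinate functionals suffice. For $k=0$ and $t>r$, the entries of the forgetful blocks suffice. In the remaining cases, split $t$ into halves, apply (5), and use $(k+1)c\le(2c)^k$. □

A *local polynomial* is a complex polynomial of degree $O(1)$ in the features of $O(1)$ consecutive inputs. The next lemma uses the power-sum and exponential technique of Shpilka (2002), Saxena (2008) and Gupta et al. (2016).

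**Lemma 6** (one layer of products). *The real part of a product of $O(d)$ local polynomials is a shallow network of size $d^{O(1)}$ and receptive field $O(1)$.*

*Proof.* Treat the features as independent real variables $\varphi$. We may assume that the factors $p_i$ are nonzero. Choose a real point $\varphi^0$ at which none of them vanishes, and put $\psi=\varphi-\varphi^0$. Let $E=O(d)$ bound the degree of the product. As power series in $\tau$,

$$\log\frac{p_i(\varphi^0+\tau\psi)}{p_i(\varphi^0)}=\sum_{j\ge1}\tau^jp_{ij}(\psi).$$

Here $p_{ij}$ is a form of degree $j$ in $O(1)$ variables. Powers of linear forms span all such forms, so $p_{ij}$ is a sum of $(j+1)^{O(1)}$ powers $\lambda^j$ of complex linear forms in the same variables.

The Taylor polynomial of degree $E$ of $\exp(z^j)$ is a product of factors $1+cz$. Substituting $z=\tau\lambda$ and multiplying gives

$$\prod_ip_i(\varphi^0+\tau\psi)\equiv c'\prod_{\mu=1}^S\big(1+\tau\lambda_\mu(\psi)\big)\pmod{\tau^{E+1}},\qquad S=d^{O(1)},$$

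with local linear forms $\lambda_\mu$. The left side has degree at most $E$ in $\tau$. Its value at $\tau=1$ is therefore the sum of the first $E+1$ coefficients of the right side. By interpolation, this is a linear combination of $S+1$ values of the right side.

Finally, for real affine $\ell'_\mu,\ell''_\mu$, the product $\prod_\mu(\ell'_\mu+\mathrm i\ell''_\mu)$ is a linear combination of the real products $\prod_\mu(\ell'_\mu+\tau\ell''_\mu)$ with $\tau=0,\dots,S$. Take real parts of the coefficients. □

The next lemma excludes intermediate behaviour. With equal cores, a block that is visible for $r$ letters can be isolated on a constant fraction of the input, without changing $d$.

**Lemma 7** (isolation of a block). *There is $C_1=C_1(r)$ with the following property. Suppose that $T$ sees $N_j$ and $1\le t'\le t/C_1$. Then for every row $\alpha$ and column $\beta$ there are homogeneous $X,Z$ such that*

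$$\alpha N_j(w)\beta=T(XwZ)\qquad\text{for all }w\in U^{\otimes t'}.$$

*Proof.* Write $e=e_j$ and choose products of letters $X,Z$ with $T(Xe^rZ)\ne0$. By symmetry, assume that $\deg X\ge(t-r)/2$. The choice of $C_1$ ensures that $t$ is large.

*Step 1: a long power of some $e_i$.* Put $\ell=\lfloor(t-r)/(2r)\rfloor-1$. Choose $r$ disjoint factors of $X$ of degree $\ell+1$, apply (4) to each, and expand. The term in which all $r$ factors lie in $\mathcal N$ has value zero. Hence, for some $i$ and some homogeneous $X',X''$,

$$T(X'e_i^\ell X''e^rZ)\ne0.$$

*Step 2: a long power of $e$.* For $0\le k\le\ell-r$ put

$$s_k=T(X'e_i^{\ell-k}X''e^{r+k}Z).$$

For any $E\in M_r$, replacing its nilpotent Jordan blocks by identity blocks gives an invertible $\tilde E$. It commutes with $E$ and satisfies $E^k=\tilde E^{k-r}E^r$ for $k\ge r$.

Apply this to $E_i=A(e_i)$ and $E=A(e)$. Then $s_k$ is a fixed linear functional of $\Psi^k(E_i^\ell A(X'')E^r)$, where $\Psi(Y)=\tilde E_i^{-1}Y\tilde E$ is an invertible operator on $M_r$. By the Cayley–Hamilton theorem, $r^2$ consecutive zeros among the $s_k$ would force $s_0=0$. So one of the last $r^2$ terms is nonzero. Thus $T$ is nonzero on a product containing $e^p$ for some $p\ge\ell-r^2$.

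*Step 3: removal of the other blocks.* Choose $r$ disjoint intervals of length $t_1=\lfloor p/r\rfloor$ inside $e^p$. Replace the contents of as many of them as possible by elements of $\mathcal N$ of degree $t_1$, keeping the value of $T$ nonzero. Since $A(\mathcal N^r)=0$, some interval is not replaced.

Fix everything outside that interval, and regard $T$ as a functional $\psi$ on $U^{\otimes t_1}$. By maximality, $\psi$ vanishes on $\mathcal N\cap U^{\otimes t_1}$. Therefore

$$\psi(w)=\sum_i\operatorname{tr}\big(W_iN_i(w)\big)$$

for some matrices $W_i$, and $\operatorname{tr}W_j=\psi(e^{t_1})\ne0$.

Let $a,a'$ be letters on which all blocks except $N_j$ vanish. For $t'\le t_1-2$ and $w\in U^{\otimes t'}$,

$$\psi(awa'e^{t_1-t'-2})=\operatorname{tr}\big(N_j(a')W_jN_j(a)N_j(w)\big).$$

Since $W_j\neq0$, we can choose $a,a'$ with $N_j(a')W_jN_j(a)=\beta\alpha$. As $t_1\ge t/(2r^2)-O(1)$, the lemma follows. □

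The last lemma is an accessibility argument of a kind familiar in control theory; compare Jakubczyk & Sontag (1990).

**Lemma 8** (steering a product). *Let $M$ be an analytic map from a connected open subset of a real vector space to $M_\rho$, with $\rho\ge2$. Suppose that its values span $M_\rho$ and that $\det M\not\equiv0$. Then, for some $k\le\rho^2$, the map*

$$\Phi(\eta)=M(\zeta_1)\cdots M(\zeta_k),\qquad\eta=(\zeta_1,\dots,\zeta_k),$$

*has the following property. There are a real point $\eta^0$ and a non-solvable complex Lie algebra $\mathfrak h\subset M_\rho$, normalized by the invertible matrix $B=\Phi(\eta^0)$, such that each $Y\in\mathfrak h$ has a holomorphic germ $\gamma_Y$ with*

$$\gamma_Y(0)=\eta^0,\qquad\Phi(\gamma_Y(\tau))=\exp(\tau Y)B.$$

*The Taylor coefficients of $\gamma_Y$ are polynomials in $Y$.*

*Proof.* Restrict to a ball on which $M$ is invertible. By analyticity, its values on any smaller ball still span $M_\rho$.

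Let $\Phi_k$ be the product of $k$ factors. Let $\mathfrak h_k(\zeta_1,\dots,\zeta_k)$ be the complex span of the matrices $(\partial\Phi_k)\Phi_k^{-1}$, over all first partial derivatives. Its generic dimension is positive, nondecreasing in $k$ and at most $\rho^2$. So it is the same for $k$ and $k+1$, for some $k\le\rho^2$.

By the product rule, $\mathfrak h_{k+1}(\zeta_1,\dots,\zeta_{k+1})$ contains both

$$\mathfrak h_k(\zeta_1,\dots,\zeta_k)\quad\text{and}\quad M(\zeta_1)\,\mathfrak h_k(\zeta_2,\dots,\zeta_{k+1})\,M(\zeta_1)^{-1}.$$

These two spaces are therefore equal almost everywhere. Applying this $k$ times gives

$$\mathfrak h_k(\eta)=\Phi(\eta)\,\mathfrak h_k(\eta')\,\Phi(\eta)^{-1}$$

for almost all $(\eta,\eta')$. Hence $\mathfrak h_k(\eta')$ is almost everywhere a fixed space $\mathfrak h$. The relations

$$(\partial\Phi)\Phi^{-1}\in\mathfrak h,\qquad\Phi\mathfrak h\Phi^{-1}=\mathfrak h$$

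then hold on the whole domain and on a complex neighbourhood of it. For $Y\in\mathfrak h$, differentiating $\Phi Y\Phi^{-1}\in\mathfrak h$ gives $[(\partial\Phi)\Phi^{-1},\Phi Y\Phi^{-1}]\in\mathfrak h$. Thus $\mathfrak h$ is a Lie algebra.

Let $H$ be its connected Lie subgroup, and choose $\eta^0$ with $\mathfrak h_k(\eta^0)=\mathfrak h$. The map $\Phi B^{-1}$ is tangent to the right cosets of $H$. It therefore sends a complex neighbourhood of $\eta^0$ into $H$, and it is a submersion at $\eta^0$. Take a holomorphic local section $\sigma$ with $\sigma(I)=\eta^0$, and put $\gamma_Y(\tau)=\sigma(\exp\tau Y)$.

The values of $\Phi B^{-1}$ span $M_\rho$, so $H$ preserves no line. By Lie's theorem, $\mathfrak h$ is not solvable. □

*Proof of Theorem 3.*

**Case 1: no component sees a retentive block.** Let $N$ be a forgetful block, and let $\zeta\in\Omega^{Lr}$ denote a window of $r$ letters. Since $N(\zeta)$ has rank at most one,

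$$\pi(\zeta)N(\zeta)=\operatorname{col}(\zeta)\operatorname{row}(\zeta),\tag{6}$$

where $\pi$ is its $(1,1)$ entry, and col and row are its first column and row. The values of $N$ span a full matrix algebra, so $\pi\not\equiv0$.

If $f$ satisfies no homogeneous relation, the $2\times2$ minors of $N(\zeta)$ vanish as polynomials in the features, because they are homogeneous in each input. Unique factorization then gives (6) with $\pi=1$ and with other polynomial vectors col and row of bounded degree.

In either case,

$$\Big(\prod_{i=1}^k\pi(\zeta_i)\Big)N(\zeta_1)\cdots N(\zeta_k)=\operatorname{col}(\zeta_1)\Big(\prod_{i<k}\operatorname{row}(\zeta_i)\operatorname{col}(\zeta_{i+1})\Big)\operatorname{row}(\zeta_k).$$

Every entry of the right side is a product of local polynomials. This remains true after appending fewer than $r$ further letters.

Let $Q_0$ be the product of the polynomials $\pi$ over all forgetful blocks and all windows of $r$ consecutive letters. Put $Q=Q_0\overline{Q_0}$, which is positive almost everywhere. Then $Q$ times any elementary functional is a product of $O(d)$ local polynomials. By Lemma 5, the real function $Qh$ is a sum of $d^{O(1)}$ such products, and $Q$ is itself such a product. Lemma 6 gives (A).

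**Case 2: a component $T$ sees a retentive block $N$.** By Remark 1, products of at least $r$ values of $N$ have the same generic rank $\rho\ge2$. Fix a generic window $\zeta^*\in\Omega^{Lr}$ and a rank factorization $N(\zeta^*)=VR$. Put $M(\zeta)=RN(\zeta)V$.

The values of $M$ span $M_\rho$. For generic $\zeta$, the Frobenius inequality shows that $N(\zeta^*)N(\zeta)N(\zeta^*)=VM(\zeta)R$ has rank $\rho$. So Lemma 8 applies to $M$. Moreover,

$$M(\zeta_1)\cdots M(\zeta_l)=R\,N(\zeta_1\zeta^*\zeta_2\cdots\zeta^*\zeta_l)\,V.\tag{7}$$

By the Levi decomposition, $\mathfrak h$ contains $\mathfrak{sl}_2(\mathbb C)$. Choose nonzero $X_1,X_2,X_3\in\mathfrak h$ with $[X_1,X_2]=X_3$ and its cyclic shifts.

We now use Barrington's commutator idea. We claim that, for every $(b,q)$-tree polynomial $g$ and every $j\in\{1,2,3\}$, some product of at most $b(4b)^q$ factors $\exp(\varepsilon y_iY)$ with $Y\in\mathfrak h$ equals

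$$I+\varepsilon^DgX_j+O(\varepsilon^{D+1}),\qquad D=2^q.\tag{8}$$

- *Base of the induction.* For $g=\sum_i c_iy_i$, take $\prod_i\exp(\varepsilon y_ic_iX_j)$.
- *The induction step.* Let $W$ and $W'$ represent $gX_1$ and $g'X_2$ at order $D$. Then
$$WW'W^{-1}W'^{-1}=I+[W-I,W'-I]W^{-1}W'^{-1}=I+\varepsilon^{2D}gg'X_3+O(\varepsilon^{2D+1}).$$
Inverses need the same number of factors. Multiplying at most $b$ such commutators adds their leading terms. The other values of $j$ are symmetric.

Write the product (8) for $j=1$ as $\prod_{l=1}^K\exp(\varepsilon y_{i_l}Y_l)$. Put $Y'_l=B^{1-l}Y_lB^{l-1}\in\mathfrak h$ and $\eta_l=\gamma_{Y'_l}(\varepsilon y_{i_l})$. The conjugations telescope, and

$$\Phi(\eta_1)\cdots\Phi(\eta_K)B^{-K}=I+\varepsilon^DgX_1+O(\varepsilon^{D+1}).\tag{9}$$

By (7), the left side is $RN(w)VB^{-K}$ for a word $w$ of at most $2r^3K$ letters. If $C$ is large and $(4b)^{q+1}\le d/C$, this length is at most $t/C_1$.

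Choose $\alpha,\beta$ with $\alpha X_1\beta=1$. Lemma 7, applied to the row $\alpha R$ and the column $VB^{-K}\beta$, gives

$$uA(X)\,A(w)\,A(Z)v=\alpha\beta+\varepsilon^Dg+O(\varepsilon^{D+1}).$$

The features are linearly independent. So $uA(X)$ lies in the span of the rows $u(x_1)A(x_2)\cdots$ produced by real prefixes of the corresponding length, and it is a combination of at most $r$ of them. The same holds for $A(Z)v$ and suffixes. We have obtained (3) with $r^2$ terms, but with complex coefficients and complex curves through real points.

Truncate the curves at degree $D$. Write the input of one term as $x+\delta'+\mathrm i\delta''$, where $\delta',\delta''$ have real coefficients and vanish at $\varepsilon=0$. Modulo $\varepsilon^{D+1}$, the series $h(x+\delta'+\tau\delta'')$ is a polynomial of degree at most $D$ in $\tau$. Its value at $\tau=\mathrm i$ is a linear combination of its values at $\tau=0,\dots,D$. Taking real parts of the coefficients gives (3), and (B) follows. □

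The next proof removes activations by Taylor expansion. This device is standard; see Saha et al. (2026) for its use on transformers.

*Proof of Theorem 4.* Put

$$q=\lfloor\tfrac13\log_2\log_2d\rfloor,\qquad D=2^q,\qquad k=\Big\lfloor\frac{\log_2(d/C)}{q+1}\Big\rfloor-2.$$

For large $d$ we have $k\ge10D$, and $h$ emulates the $(2^k,q)$-tree polynomial $g_{k,D}$.

Suppose that a network of depth $\Delta$ and size $s$ equals $h$ on an open set. Go through its nodes in order, shrinking this set to a ball $O$ on which all nodes are analytic. If the argument of an activation is constant, replace the node by a constant. Otherwise the argument takes a value at which the activation is analytic, and we shrink the ball around a point where it does.

Write the input of one term of (3) as $x^\nu+\delta(\varepsilon,y)$, where $\delta$ vanishes at $\varepsilon=0$. For any $x\in\Omega^d$, let $p_x(y)$ be the coefficient of $\varepsilon^D$ in $h(x+\delta)$. It has degree at most $D$, and its coefficients are analytic in $x$.

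Let $x\in O$. Replace every source by its Taylor polynomial of degree $D$ in the relevant $\varepsilon y_i$. Replace every activation by its Taylor polynomial of degree $D$ at the value it receives when $\varepsilon=0$. The result is an arithmetic circuit of depth $O(\Delta)$, size $O(sD^2)$ and degree $(sD)^{O(\Delta)}$, which agrees with $h(x+\delta)$ modulo $\varepsilon^{D+1}$.

Interpolation in $\varepsilon$ extracts $p_x$. Inclusion–exclusion over the $D$ groups of variables then extracts its set-multilinear part. The final circuit has depth $O(\Delta)$ and size $2^D(sD)^{O(\Delta)}$. By Theorem 2, with $c,\mu$ depending only on $\Delta$,

$$\operatorname{relrk}p_x\le(2^kD^Ds)^c\,2^{-kD^\mu/c}.\tag{10}$$

This says that certain minors of $\mathbf M(p_x)$ vanish on $O$. They are analytic in $x$, so (10) holds on all of $\Omega^d$, and in particular at $x^\nu$. Summing over the terms of (3) and using (2), we get

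$$2^{-k/2}\le r^2(D+1)(2^kD^Ds)^c\,2^{-kD^\mu/c}.$$

Hence $\log_2s\ge kD^\mu/c^2-O(k+D\log D)$. For large $d$ this gives the claim with $\kappa=\mu/4$.

If (A) also held, then $P/Q$ would be a network of constant depth and polynomial size that equals $h$ on an open set. This is impossible for large $d$. □

## 3 EXAMPLES AND CONSEQUENCES

This section has two purposes:

- to evaluate the criterion on generic and on familiar cores;
- to show, in one natural class, that the lower bound survives at finite precision.

### 3.1 GENERIC CORES

Call the cores *spanning* if $\mathbf G_{first},\mathbf G_{last}\ne0$ and the products $A(x_1)\cdots A(x_l)$ of some fixed length $l\ge1$ span $M_r$.

**Corollary 9.** *Let the cores be spanning and $d\ge d_0(m,r)$. If every product of $r$ matrices $A(x)$ has rank at most one, then (A) holds. Otherwise (B) holds. For $m,r\ge2$, almost all cores satisfy (B).*

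*Proof.* Let $S_l$ be the span of the products of length $l$, with $S_0=\mathbb CI$. If $S_l=M_r$, then $S_{l+1}=S_1S_l\supset S_1S_{l-1}=M_r$. So the matrices $A(a)$, $a\in U$, have no common invariant subspace other than $0$ and $\mathbb C^r$. Theorem 1 then has a single block, proportional to $A$. By Remark 1, this block is forgetful exactly in the first case.

Some component has $u,v\ne0$. Since $A(e_1)$ is a nonzero scalar matrix and $A(U)=M_r$, we have $T(e_1^{t-1}a)\ne0$ for some letter $a$. So this component sees the block, and the criterion applies.

Being spanning and having $\det A(x)\not\equiv0$ are Zariski-open conditions, and the second is clearly nonempty. For the first, take $A_1=\operatorname{diag}(1,\dots,r)$ and let $A_2$ have all entries equal to one. The products

$$A_1^aA_2A_1^{2r-2-a-b}A_2A_1^b,\qquad0\le a,b<r,$$

have length $2r$ and are positive multiples of the matrices $(i^aj^b)_{i,j}$. These span $M_r$ by the Vandermonde determinant. □

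### 3.2 FAMILIAR CORES

*The standard example.* For $m=r-1$ and $f(x)=x$, the cores of Anonymous (n.d.) give $h=\prod_{i=1}^{d/2}\langle x_{2i-1},x_{2i}\rangle$, which has CP-rank $m^{d/2}$. By Lemma 6, this function is a shallow network of polynomial size with receptive field two.

*Diagonal and triangular transitions.* Here all blocks have order one, so (A) holds for all weights and all analytic features.

*Delta-rule transitions.* Let $A(x)=I-\theta xx^\top/\|x\|^2$ on $\mathbb R^r\setminus\{0\}$, with $r\ge2$, $0<\theta<2$ and nonzero outer cores. These matrices span the symmetric matrices, so the cores are spanning. For $\theta\ne1$ they are invertible, and for $\theta=1$ they are projections of rank $r-1$. By Corollary 9, for large $d$ the network satisfies (A) when $(\theta,r)=(1,2)$, and (B) in every other case.

### 3.3 ORTHOGONAL CORES AT FINITE PRECISION

**Theorem 10.** *Fix an analytic feature map and spanning cores with $r\ge2$ such that every $A(x)$ is orthogonal. Let $F_d$ be feed-forward networks of constant depth and polynomial size, whose activations are analytic at all values they receive. Suppose that, for each fixed $j$, the partial derivatives of $F_d$ of order $j$ are bounded on $\Omega^d$ by a polynomial in $d$. Then there is a constant $c'$ such that*

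$$\sup_{\Omega^d}|F_d-h|\ge d^{-c'}\qquad\text{for all large }d.$$

The reflections $I-2xx^\top/\|x\|^2$ with $r\ge3$ give such cores. On a bounded domain, tanh networks of constant depth, polynomial size and polynomially bounded weights satisfy the hypotheses on $F_d$.

*Proof.* Let $q$ be a large constant. Define $D$ and $k$ as in the proof of Theorem 4, enlarging $C$ if necessary, and put $g=g_{k,D}$.

Apply Lemma 8 directly to a spanning product $M=A(x_1)\cdots A(x_l)$, and construct (9). Every $Y_l$ can be taken among $\pm X_1,\pm X_2,\pm X_3$. Since $B$ is orthogonal, the $Y'_l$ and the Taylor coefficients of their curves up to order $D$ are bounded independently of $d$.

Fix a basis of prefix rows and a basis of suffix columns. Pad the suffixes at the front with copies of one fixed input, so that the total length is $d$. This multiplies the second basis by an orthogonal matrix. The row $\alpha$ and the column $B^{-K}\beta$ therefore have bounded coordinates in these bases. Writing $[\varepsilon^D]$ for the coefficient of $\varepsilon^D$, we obtain

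$$g=\sum_{\nu\le r^2}c_\nu\,[\varepsilon^D]\,h(x^\nu+\delta).$$

Here the $c_\nu$ are bounded complex numbers, and all inputs in $x^\nu$ come from a fixed finite subset of $\Omega$.

Define $\tilde g$ by the same formula with $F_d$ in place of $h$. The argument for (10) applies to each of its terms. Since $\log s=O(kq)$, a large enough $q$ gives $\operatorname{relrk}\tilde g<2^{-k/2}$ for all large $d$. The identity submatrix of $\mathbf M(g)$, whose order is at most $2^{kD}$, thus corresponds to a singular submatrix of $\mathbf M(\tilde g)$. So some coefficient of $g-\tilde g$ has modulus at least $2^{-kD}=d^{-O(1)}$.

That coefficient is a combination, with bounded weights, of $d^{O(1)}$ partial derivatives of $E=F_d-h$ of order at most $D$ at the points $x^\nu$. One of these derivatives therefore has modulus at least $d^{-c_1}$, for some constant $c_1$.

By orthogonality, the derivatives of $h$ of order at most $D+1$ are bounded near the $x^\nu$. Those of $F_d$ are polynomially bounded. Comparing our derivative with its finite difference of a small step $\lambda$ gives

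$$d^{-c_1}\le(2/\lambda)^D\sup|E|+\lambda d^{c_2}$$

for some constant $c_2$. Taking $\lambda=\tfrac12d^{-c_1-c_2}$ finishes the proof. □

## REFERENCES

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

D. A. M. Barrington and D. Thérien. Finite monoids and the fine structure of NC¹. *Journal of the ACM*, 35, 1988.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

K. Bringmann, C. Ikenmeyer, and J. Zuiddam. On algebraic branching programs of small width. *Journal of the ACM*, 65, 2018.

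S. Chillara, N. Limaye, and S. Srinivasan. Small-depth multilinear formula lower bounds for iterated matrix multiplication, with applications. arXiv:1710.05481, 2017.

J. I. Cirac, D. Pérez-García, N. Schuch, and F. Verstraete. Matrix product density operators: Renormalization fixed points and boundary theories. *Annals of Physics*, 378, 2017. arXiv:1606.00608.

N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *Conference on Learning Theory*, 2016.

A. Gupta, P. Kamath, N. Kayal, and R. Saptharishi. Arithmetic circuits: A chasm at depth 3. *SIAM Journal on Computing*, 45, 2016.

G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28, 1990.

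V. Khrulkov, A. Novikov, and I. Oseledets. Expressive power of recurrent neural networks. *International Conference on Learning Representations*, 2018. arXiv:1711.00811.

N. Limaye, S. Srinivasan, and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *IEEE Symposium on Foundations of Computer Science*, 2021.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

N. Saxena. Diagonal circuit identity testing and lower bounds. *International Colloquium on Automata, Languages and Programming*, 2008.

A. Shpilka. Affine projections of symmetric polynomials. *Journal of Computer and System Sciences*, 65, 2002.
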